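\documentclass[a4paper,preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}[assumption]{Definition}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{remark}[assumption]{Remark}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Sharp Asymptotic Delay Margin of a Composite Adaptive Teleoperation Controller with Moderate Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The composite adaptive teleoperation controller of Li, Yin, Zhang, Dong and Johansson does not use the derivatives of the communication delays. Its known stability criterion, a linear matrix inequality, requires a common delay bound to be below $1/(2\lambda)$, where $\lambda$ is the synchronization gain. This paper determines how far that restriction can be relaxed. We consider free motion, a consistently initialized estimator, and delays whose rates are bounded by a fixed $d\in(0,1)$. Let $k$ be the damping gain, $\rho$ the inertia bound, and $\beta$ the learning rate guaranteed by the composite term. For fixed gains with $0\le\beta\le\lambda/2$, the worst-case delay margin over nonlinear robots with any number of joints is $(1+o(1))\ln(k/(\lambda\rho))/(\lambda-\beta)$ as $\rho\to0$. The upper bound holds for every $\beta<\lambda$. It comes from a one-joint teleoperator that is destabilized by its own adaptation, although its regressors are persistently exciting and its initial estimates are exact.
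\end{abstract}

\end{frontmatter}

\section{Introduction}

A bilateral teleoperator couples a master robot and a slave robot through a communication channel. When neither robot is subject to an external force, the two should come to agree in position. This has to be achieved with imperfect models and with signals that arrive late, so a basic question about any teleoperation controller is how much delay it tolerates.

Model uncertainty is commonly handled by adaptation. Composite laws, which go back to Slotine and Li \cite{SL}, correct the estimates with both a tracking error and a prediction error. Later versions store past data, and thereby weaken the persistent excitation (PE) needed for parameter convergence to excitation on a finite interval \cite{PanYu,Cervantes}. Faster learning is expected to make the closed loop more robust, and it is natural to ask how much delay it buys.

Adaptive synchronization under constant delays of arbitrary size was treated by Chopra et al.\ \cite{Chopra} and Nu\~no et al.\ \cite{Nuno}. Sarras et al.\ \cite{Sarras} allowed time-varying delays under a sufficient gain condition, with a regressor that involves the delay derivatives. Li et al.\ \cite{Li} removed these derivatives from the regressor and added a composite law. Their criterion is a linear matrix inequality (LMI). For a synchronization gain $\lambda$ and a delay bound $h$ in each direction, it forces $\lambda h<1/2$, whatever the damping and the adaptation gains. Delay-dependent LMIs remain in use for adaptive teleoperators \cite{Ghaemifar}, while other architectures admit arbitrary bounded delays \cite{Hashemzadeh,Wang}. All of these are sufficiency results. We know of no upper bound on the delay margin of the controller in \cite{Li}, and of no result that relates this margin to the learning rate.

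This paper supplies both. Let $k$ be the damping gain, $\rho$ the inertia bound and $\beta$ the guaranteed learning rate. We work in free motion, with a fixed bound $d\in(0,1)$ on the delay rates, and we assume the estimator identity on which the analysis in \cite{Li} rests (Assumption~\ref{as:init}). For fixed gains with $0\le\beta\le\lambda/2$, the worst-case delay margin is shown to be
\begin{equation}\label{eq:main}
h^*=\frac{1+o(1)}{\lambda-\beta}\,\ln\frac{k}{\lambda\rho}\qquad(\rho\to0).
\end{equation}
There are three contributions. First, for every fixed tuning with $\beta<\lambda$ we construct a teleoperator and a delay, of the size in \eqref{eq:main}, for which synchronization fails. No refinement of the stability analysis can pass this value. Second, for $\beta\le\lambda/2$ we prove matching global criteria for nonlinear robots with any number of joints. Thus a learning rate of $\lambda/2$ asymptotically doubles the margin of the classical adaptive law. Third, the example shows that the margin, which is infinite for constant delays, becomes logarithmic under arbitrarily slow variation. The same robots synchronize for every delay bound when their exact estimates are frozen. In contrast to classical bursting \cite{Anderson}, the oscillations occur under PE.

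Several ingredients come from elsewhere. The contraction of delayed averaging is well known \cite{Moreau,PC}, as is its use in small-gain arguments for synchronization \cite{Abdessameud}; what matters here is its exponent. The weighting of quadratic disagreement by an adjoint solution is taken from the theory of time-varying averaging \cite{Touri}. That a periodic delay can organize a signal into plateaus separated by sharp fronts is the mechanism of the laminar chaos of M\"uller, Otto and Radons \cite{Muller}.

Section~\ref{sec:prob} states the model and a preliminary lemma, and Section~\ref{sec:ctrl} describes the controller. The stability criteria are proved in Section~\ref{sec:stab}, and the example is constructed in Section~\ref{sec:inst}. Section~\ref{sec:margin} derives \eqref{eq:main} and compares it with the LMI. Section~\ref{sec:concl} concludes.

\textbf{Notations}: The indices $i,j,l$ range over $\{m,s\}$ (master and slave), and $j$ is always the index different from $i$. The Euclidean norm and its induced matrix norm are written $|\cdot|$, and $x_+=\max\{x,0\}$. For a delay $T_j$ we put $\sigma_j(t)=t-T_j(t)$ and $f_j^\sigma(t)=f_j(\sigma_j(t))$. In particular, $\dot q_j^\sigma$ is the delayed velocity. The letter $C$ without a subscript denotes a positive constant that may change from line to line.

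\section{Problem Formulation and Preliminaries}\label{sec:prob}

In free motion the two robots obey
\begin{equation}\label{eq:robot}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=\tau_i,\qquad q_i\in\mathbb R^N.
\end{equation}
The coefficients are smooth and have the usual properties.
\begin{enumerate}
\item[P1.] $M_i$ is symmetric, and $\rho_0I\le M_i(q)\le\rho I$ for some $\rho_0>0$.
\item[P2.] $\dot M_i-2C_i$ is skew symmetric.
\item[P3.] $|C_i(q,x)y|\le c_i|x||y|$ for some constant $c_i$.
\item[P4.] $M_i(q)w+C_i(q,x)y+G_i(q)=\mathcal Y_i(q,x,y,w)\theta_i$, where $\theta_i$ is unknown. The regressor $\mathcal Y_i$ is smooth, and is bounded uniformly in $q$ when $x,y,w$ are bounded.
\end{enumerate}

\begin{assumption}\label{as:delay}
The delays are Lipschitz, with $0\le T_i(t)\le h$ and $|\dot T_i(t)|\le d<1$ almost everywhere. The initial histories $q_i$ belong to $C^1[-h,0]$.
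\end{assumption}

The analysis uses the averaging system
\begin{equation}\label{eq:avg}
\dot x_i=-x_i+x_j^\sigma+f_i,\qquad t\ge t_0.
\end{equation}
We recall two standard facts \cite[Section II-B, Proposition 1 and Corollary 1]{PC}. For $f=0$, a solution stays in the closed convex hull of its values on $[t_0-h,t_0]$. For general $f$, the Cauchy formula
\begin{equation}\label{eq:cauchy}
x_l(t)=x_l^0(t)+\sum_i\int_{t_0}^t\Phi_{li}(t,r)f_i(r)\,dr
\end{equation}
holds. Here $x^0$ is the unforced solution with the same history. The column $\Phi_{\cdot i}(\cdot,r)$ is the scalar unforced solution that vanishes before time $r$ and equals the $i$th unit vector at time $r$. In particular $0\le\Phi_{li}\le1$.

Let $D_x(t)$ be the diameter of $\{x_i(r):i=m,s,\ t-h\le r\le t\}$, and put
\[
\psi(t)=(1-\ex^{-h-1})^{\lfloor t/(2h+1)\rfloor},\qquad
H_0=\int_0^\infty\psi(t)\,dt=(2h+1)\ex^{h+1}.
\]

\begin{lemma}\label{lem:avg}
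Every unforced solution of \eqref{eq:avg} satisfies $D_x(t)\le\psi(t-t_0)D_x(t_0)$. Moreover, $r\mapsto\ex^{-r}\Phi_{li}(t,r)$ is nonincreasing.
\end{lemma}

\begin{proof}
By projecting on lines and rescaling, we may take $x$ scalar with values in $[0,1]$. Let $t\ge t_0+h+1$, $t'\in[t-h,t]$ and $t_*=t-h-1$. For $r\ge t_*$ we have $x_l(r)\ge\ex^{-(r-t_*)}x_l(t_*)$. Hence $x_l(t')$ and $x_l(t)$ are at least $\ex^{-h-1}x_l(t_*)$. For $i\ne l$, since $t_*\le\sigma_l(r)\le r$ on $[t-1,t]$,
\[
x_i(t)\ge\int_{t-1}^t\ex^{-(t-r)}x_l(\sigma_l(r))\,dr\ge\ex^{-h-1}x_l(t_*).
\]
The same bounds hold for $1-x$. Therefore $|x_i(t)-x_l(t')|\le1-\ex^{-h-1}$ for all $i,l$. So $D_x$ contracts by this factor in time $2h+1$, and the first claim follows by iteration.

For $r'<r$, the solution $\Phi_{\cdot i}(\cdot,r')$ is nonnegative and $\Phi_{ii}(r,r')\ge\ex^{-(r-r')}$. By positivity it dominates $\ex^{-(r-r')}\Phi_{\cdot i}(\cdot,r)$, which is the second claim.
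\end{proof}

\section{Adaptive Control Scheme}\label{sec:ctrl}

We use the controller of \cite{Li} with the same scalar gains on both sides. Put
\[
e_i=q_i-q_j^\sigma,\qquad e_{vi}=\dot q_i-\dot q_j^\sigma,\qquad\eta_i=\dot q_i+\lambda e_i,
\]
and let $Y_{io}=\mathcal Y_i(q_i,\dot q_i,\dot q_i,\ddot q_i)$ and $Y_i=-\mathcal Y_i(q_i,\dot q_i,-\lambda e_i,-\lambda e_{vi})$. The control and update laws are
\begin{equation}\label{eq:ctrl}
\begin{aligned}
\tau_i&=-Y_i\hat\theta_i-k\eta_i,\\
\dot{\hat\theta}_i&=\gamma\big(Y_i^T\eta_i+(\delta+\alpha|Y_i^T\eta_i|)z_i\big),\\
\dot z_i&=-\mu_iz_i+Y_{io}^T(\tau_i-Y_{io}\hat\theta_i)-P_i\dot{\hat\theta}_i,\\
\dot P_i&=-\mu_iP_i+Y_{io}^TY_{io},\qquad\mu_i=\mu_0(1-\kappa|P_i^{-1}|).
\end{aligned}
\end{equation}
Here $\lambda,k,\gamma,\mu_0>0$, $\delta,\alpha\ge0$, and $P_i(0)=p_0I$ with $p_0\ge\kappa\ge0$. When $\kappa=0$ we set $\mu_i=\mu_0$. In \cite{Li} all these constants are positive. By allowing zeros we include the classical law ($\delta=\alpha=0$) and a composite law with constant forgetting ($p_0=\kappa=0$).

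Since $\dot P_i\ge-\mu_0(P_i-\kappa I)$, we have $P_i\ge\kappa I$. Write $\tilde\theta_i=\theta_i-\hat\theta_i$. Differentiation gives
\[
\tfrac{d}{dt}(z_i-P_i\tilde\theta_i)=-\mu_i(z_i-P_i\tilde\theta_i).
\]
The identity $z_i=P_i\tilde\theta_i$ used in \cite{Li} is therefore equivalent to the following condition, which is in force from now on.

\begin{assumption}[Consistent initialization]\label{as:init}
$z_i(0)=P_i(0)\tilde\theta_i(0)$.
\end{assumption}

\begin{remark}
With $z_i(0)=0$, this condition holds if $p_0=0$ or $\tilde\theta_i(0)=0$. In other cases it presupposes information about $\theta_i$. The choice $z_i(0)=0$, $P_i(0)>0$ made in \cite{Li} does not ensure it, and the parameter convergence asserted in \cite[Theorem 4]{Li} can then fail. For example, two horizontal carts at rest in the same position have $Y_i=Y_{io}=0$ and keep any initial mass estimates. Our counterexample does not exploit this point, since it has $z_i(0)=\tilde\theta_i(0)=0$.
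\end{remark}

The closed loop satisfies
\begin{equation}\label{eq:closed}
M_i\dot\eta_i+C_i\eta_i+k\eta_i=Y_i\tilde\theta_i+\lambda\dot T_jM_i\dot q_j^\sigma.
\end{equation}
The last term is the cost of omitting the delay derivative. Define the guaranteed learning rate and the relative inertia by
\[
\beta=\gamma\delta\kappa,\qquad\eps=\lambda\rho/k.
\]
By P1 and P2, the function $V_i=\frac12\eta_i^TM_i\eta_i+\frac1{2\gamma}|\tilde\theta_i|^2$ obeys
\begin{equation}\label{eq:diss}
\dot V_i\le-k|\eta_i|^2-\frac\beta\gamma|\tilde\theta_i|^2+\lambda\rho d\,|\eta_i||\dot q_j^\sigma|.
\end{equation}
Together with $\dot q_i=\eta_i-\lambda e_i$ and Gronwall's inequality, this bounds $q_i,\eta_i,\tilde\theta_i$ on bounded time intervals. The regressors, $P_i$ and $z_i$ are then bounded there too, so solutions exist for all $t\ge0$.

\begin{definition}
A solution \emph{synchronizes} if $q_m-q_s\to0$ and $\dot q_m,\dot q_s\to0$. For given gains, $\rho$ and $d$, the \emph{delay margin} $h^*$ is the supremum of those $h$ for which every solution synchronizes. Here all $N$, all robots satisfying P1--P4, and all delays and initial data satisfying Assumptions~\ref{as:delay} and~\ref{as:init} are allowed.
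\end{definition}

In the time variable $\lambda t$ the system has the same form with $\lambda=1$. Indeed, $h,k,\kappa,P_i,z_i$ are multiplied by $\lambda$ and $\rho$ by $\lambda^2$, while $\alpha,\mu_0,\beta$ are divided by $\lambda$ and $\delta$ by $\lambda^2$. The numbers $\eps$ and $d$ do not change. \emph{In Sections~\ref{sec:stab} and~\ref{sec:inst} we take $\lambda=1$.} Then $q$ solves \eqref{eq:avg} with $f=\eta$.

\section{Stability Analysis}\label{sec:stab}

The first criterion is a small-gain condition and makes no use of learning.

\begin{theorem}\label{th:sg}
Consider \eqref{eq:robot} and \eqref{eq:ctrl} under Assumptions~\ref{as:delay} and~\ref{as:init}, with $\lambda=1$ and any $\beta\ge0$. Every solution synchronizes if
\begin{equation}\label{eq:sg}
\frac{\eps d}{\sqrt{1-d}}\,\big(1+2(2h+1)\ex^{h+1}\big)<1.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:cauchy} and Lemma~\ref{lem:avg},
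\begin{equation}\label{eq:conv}
|e_i(t)|\le D_q(t)\le\psi(t)D_q(0)+\int_0^t\psi(t-r)\big(|\eta_m(r)|+|\eta_s(r)|\big)dr.
\end{equation}
Let $\|\cdot\|$ be the $\mathcal L_2[0,t]$ norm of a master--slave pair of signals. Young's inequality gives $\|\dot q\|\le C+(1+2H_0)\|\eta\|$. A change of variable gives $\|\dot q^\sigma\|\le C+\|\dot q\|/\sqrt{1-d}$. The constants do not depend on $t$. If $\chi_0$ denotes the left side of \eqref{eq:sg}, integration of \eqref{eq:diss} yields
\[
V_m(t)+V_s(t)+k(1-\chi_0)\|\eta\|^2\le C+C\|\eta\|.
\]
Hence $\eta_i\in\mathcal L_2\cap\mathcal L_\infty$ and $\tilde\theta_i\in\mathcal L_\infty$. The convolution of two $\mathcal L_2$ functions is bounded and tends to zero, so $D_q\to0$ by \eqref{eq:conv}. Thus $\dot q_i$ and $Y_i$ are bounded, and so is $\dot\eta_i$ by \eqref{eq:closed}. Barbalat's lemma gives $\eta_i\to0$, and then $\dot q_i=\eta_i-e_i\to0$.
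\end{proof}

Condition \eqref{eq:sg} allows $\eta$ to act at the most influential instants. Learning prevents this. The velocity that generates $\eta$ must be small on average where the influence $\Phi$ is large, and the estimator loses energy between the two kinds of instants. The next theorem makes this quantitative.

\begin{theorem}\label{th:learn}
Consider \eqref{eq:robot} and \eqref{eq:ctrl} under Assumptions~\ref{as:delay} and~\ref{as:init}, with $\lambda=1$ and $\beta>0$. Put $\beta_0=\min\{\beta,1/2\}$. There is $c_0>0$, depending only on $\beta_0$ and $d$, such that
\begin{equation}\label{eq:learn}
\eps\le c_0(1+h)^{-3/2}\,\ex^{-(1-\beta_0)h}
\end{equation}
implies that $q_m-q_s$, $\dot q_i$ and $\tilde\theta_i$ tend to zero exponentially along every solution.
\end{theorem}

\begin{proof}
Constants in this proof depend only on $\beta_0$ and $d$. Let $H=C_0(1+h)\ex^h$, with $C_0\ge1$ so large that $\psi(H-h)\le1/4$ and $\ex^{-2\beta_0H/(1+h)}\le1/4$. Put
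\[
\chi=(1+h)\eps^2H^{2-2\beta_0}.
\]
Since $\beta_0\le1/2$, we have $(1+h)\eps^2H\le\chi\le C_0^2c_0^2$. So $\chi$ and $\eps$ may be assumed small. With $E_i=2V_i/k$, inequality \eqref{eq:diss} gives, for $\eps\le1/2$,
\begin{equation}\label{eq:E}
\dot E_i+2\beta_0E_i+|\eta_i|^2\le2\eps^2|\dot q_j^\sigma|^2.
\end{equation}

Fix $t_0\ge h$. Integrals without limits are over $[t_0,t_0+H]$. Let $D(t)$ be the diameter of the set of values of $q_m$ and $q_s$ on $[t-2h,t]$, and put
\[
\Delta=\sup_{l,\ t_0\le t_1\le t_0+H}\ \sum_i\int\Phi_{li}(t_1,r)|\eta_i(r)|\,dr,\qquad R=D(t_0)+2\Delta.
\]
By \eqref{eq:cauchy}, any two positions on $[t_0-2h,t_0+H]$ differ by at most $R$. Consequently $|\dot q_j^\sigma|^2\le2R^2+2|\eta_j^\sigma|^2$ on $[t_0,t_0+H]$. By Lemma~\ref{lem:avg},
\begin{equation}\label{eq:D}
D(t_0+H)\le\tfrac14D(t_0)+2\Delta.
\end{equation}

\emph{Step 1: unweighted energy.} Define
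\[
Q(t)=\sum_i\Big(E_i(t)+\frac12\int_{\sigma_i(t)}^t\ex^{-(t-r)/(1+h)}|\eta_i(r)|^2dr\Big),\qquad Q_0=Q(t_0).
\]
From \eqref{eq:E} and $\dot\sigma_i\ge1-d$,
\[
\dot Q\le-\frac{2\beta_0}{1+h}Q-\sum_i\Big(\frac12|\eta_i|^2+\Big(\frac{1-d}6-4\eps^2\Big)|\eta_i^\sigma|^2\Big)+8\eps^2R^2.
\]
It follows that
\begin{align}
\sum_i\int\big(|\eta_i|^2+|\eta_i^\sigma|^2\big)&\le C(R^2+Q_0),\label{eq:unw}\\
HQ(t_0+H)&\le\tfrac14HQ_0+C\chi R^2.\label{eq:Q}
\end{align}

\emph{Step 2: velocity weighted by influence.} Fix $l$ and $t_1\in[t_0,t_0+H]$, and let $\pi_i(r)=\Phi_{li}(t_1,r)$. Put $\bar q_i=q_i-q_m(t_0)$. We have the identity
\[
\tfrac d{dt}|\bar q_i|^2+|\bar q_i|^2-|\bar q_j^\sigma|^2=-|e_i|^2+2\bar q_i^T\eta_i.
\]
Also $\dot e_i=\eta_i-e_i-\dot\sigma_j\dot q_j^\sigma$ with $0<\dot\sigma_j\le2$, and $|e_j^\sigma|^2\ge\frac12|\dot q_j^\sigma|^2-|\eta_j^\sigma|^2$. Hence
\begin{align*}
\tfrac d{dt}|e_i|^2+|e_i|^2-|e_j^\sigma|^2
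&\le-|e_i|^2+2|e_i||\eta_i|+4|e_i||\dot q_j^\sigma|-|e_j^\sigma|^2\\
&\le16|e_i|^2-\tfrac14|\dot q_j^\sigma|^2+|\eta_i|^2+|\eta_j^\sigma|^2.
\end{align*}
Thus the scalar functions $x_i=16|\bar q_i|^2+|e_i|^2$ solve \eqref{eq:avg} with
\[
f_i\le-\tfrac14|\dot q_j^\sigma|^2+32R|\eta_i|+|\eta_i|^2+|\eta_j^\sigma|^2.
\]
Their history is at most $17R^2$, and $x_l(t_1)\ge0$. By \eqref{eq:cauchy} and \eqref{eq:unw},
\[
\frac14\sum_i\int\pi_i|\dot q_j^\sigma|^2\le17R^2+32R\Delta+C(R^2+Q_0).
\]
Using $\Delta\le R/2$, the pointwise bound on $|\dot q_j^\sigma|^2$ and \eqref{eq:unw}, we obtain
\begin{equation}\label{eq:wv}
\sum_i\int(\pi_i+H^{-1})|\dot q_j^\sigma|^2\le C(R^2+Q_0).
\end{equation}

\emph{Step 3: weighted energy.} Let $\omega_i=(\pi_i+H^{-1})^{2\beta_0}$. Since $2\beta_0\le1$,
\[
\pi_i\le\omega_i\le2,\qquad\omega_i\le H^{1-2\beta_0}(\pi_i+H^{-1}).
\]
By Lemma~\ref{lem:avg}, $\ex^{-2\beta_0r}\omega_i(r)$ is nonincreasing. The second mean value theorem therefore gives
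\[
\int\omega_i(\dot E_i+2\beta_0E_i)=\int\ex^{-2\beta_0r}\omega_i\,\tfrac d{dr}\big(\ex^{2\beta_0r}E_i\big)\,dr\ge-2E_i(t_0).
\]
Multiply \eqref{eq:E} by $\omega_i$ and integrate. With the Cauchy--Schwarz inequality and \eqref{eq:wv},
\[
\Big(\sum_i\int\pi_i|\eta_i|\Big)^2\le2H\sum_i\int\omega_i|\eta_i|^2\le4HQ_0+C\chi(R^2+Q_0).
\]
Take the supremum over $l,t_1$ and use $R^2\le2D(t_0)^2+8\Delta^2$. For small $\chi$ this gives $\Delta^2\le C(HQ_0+\chi D(t_0)^2)$.

Inserting this bound in \eqref{eq:D} and \eqref{eq:Q}, we find that, componentwise,
\[
\begin{bmatrix}D^2\\HQ\end{bmatrix}(t_0+H)\le
\begin{bmatrix}\frac18+C\chi&C\\C\chi&\frac14+C\chi\end{bmatrix}
\begin{bmatrix}D^2\\HQ\end{bmatrix}(t_0).
\]
The spectral radius of the matrix tends to $1/4$ as $\chi\to0$. Since $t_0\ge h$ was arbitrary, $D$ and $Q$ decay exponentially when $c_0$ is small. The claim follows from P1 and $\dot q_i=\eta_i-e_i$.
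\end{proof}

\section{Instability Analysis}\label{sec:inst}

We now show that the exponent $1$ in \eqref{eq:sg} is optimal for $\beta=0$, and that the exponent $1-\beta_0$ in \eqref{eq:learn} is optimal for $0<\beta\le1/2$. Consider two carts of mass $\rho$ on rails with opposite slopes:
\begin{equation}\label{eq:carts}
\rho(\ddot q_m+g)=\tau_m,\qquad\rho(\ddot q_s-g)=\tau_s.
\end{equation}
The unknown parameters are $\theta_m=\theta_s=\rho$, with regressors $\mathcal Y_m=w+g$ and $\mathcal Y_s=w-g$. Properties P1--P4 hold.

\begin{theorem}\label{th:inst}
Fix $d\in(0,1)$, gains with $\lambda=1$ and $\beta<1$, and $0<a\le(1-\beta)/20$. There are $g,A_*,X_0>0$, independent of $\rho$, with the following property. Let $\eps=\rho/k$ be sufficiently small, and let
\[
h=\frac{\ln(1/\eps)}{1-\beta-5a}.
\]
Control \eqref{eq:carts} by \eqref{eq:ctrl}, with $\hat\theta_i(0)=\theta_i$ and $z_i(0)=0$. Then there are initial histories, arbitrarily small in $C^1$, for which the following claims hold with delays $T_m=T_s$ satisfying Assumption~\ref{as:delay}.
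\begin{enumerate}
\item Under one $h$-periodic delay with values in $[h-dX_0,h]$, the error $|q_m-q_s|$ reaches $A_*/4$. In particular, the rest state is unstable.
\item Under a delay that depends on the history, $\limsup_{t\to\infty}|q_m-q_s|\ge A_*/4$, although $|Y_{io}(t)|\ge g/2$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

The idea is as follows. The delay shapes the motion into a square wave whose plateaus have length $h$. Averaging lowers each plateau by a fraction of roughly $\ex^{-h}$. At each front, the last term of \eqref{eq:closed} displaces the mass estimate. The resulting error in gravity compensation raises the end of the next plateau by a fraction of roughly $\eps\ex^{-\beta h}$. The second effect dominates when $(1-\beta)h$ exceeds $\ln(1/\eps)$. The rest of this section gives the proof.

From now on $o(\cdot)$ refers to $\eps\to0$, and $\eps$ is taken small whenever needed. Constants depend only on $d$, $a$ and the gains. All estimates are uniform in time, in the amplitude, and in the block lengths introduced below.

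\subsection{Reduced dynamics}

Choose $g>0$ so small that
\[
a_0:=\gamma g^2/k\le a,\qquad8\gamma\delta g^2\le\mu_0a.
\]
Let $T_m=T_s=T$. For mirror-symmetric initial data, uniqueness gives $q_s=-q_m$, $\tilde\theta_s=\tilde\theta_m$ and $P_s=P_m$. We follow the master and drop its index. Then $e_v=\dot q+\dot q^\sigma$ and $Y=-gc$, where $c=1-e_v/g$. Put
\[
v=-g\tilde\theta/k,\qquad u=-\eps\dot T\dot q^\sigma,\qquad b=\gamma(\delta+\alpha|Y\eta|)P.
\]
The closed loop becomes, without approximation,
\begin{align*}
\dot q&=-q-q^\sigma+\eta,&\eps\dot\eta&=-\eta+cv+u,\\
\dot v&=-a_0c\eta-bv,&\dot P&=-\mu_0(P-\kappa)+(\ddot q+g)^2,
\end{align*}
and $\ddot q=-e_v+(cv-\eta)/\eps$. With $w=v-\eps a_0\eta$ and $\bar b=b+a_0c$,
\begin{align}
\dot w&=-\bar bw-a_0u+a_0(1-c-\eps\bar b)\eta,\label{eq:w}\\
\eps\dot\eta&=-(1-\eps a_0c)\eta+cw+u.\label{eq:eta}
\end{align}

Call the motion \emph{small up to time $t$} if $|e_v|<g/100$, $|\eta|<\eps$ and $|\ddot q|<g/2$ on $[0,t]$. In that case $|c-1|\le0.01$ and $\kappa\le P(t)\le\kappa+p_0\ex^{-\mu_0t}+4g^2/\mu_0$. Writing $h_-=\frac12\ln(1/\eps)$, we conclude that
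\begin{equation}\label{eq:b}
\beta+0.99a_0\le\bar b(t)\le C,\qquad\text{and}\qquad\bar b(t)\le\beta+3a\ \text{ if }t\ge h_-.
\end{equation}

\subsection{Construction of the delay}

Put $\nu=\beta+4a<1$ and $\nu_0=\min\{\nu,d/2\}$. Define $X_1,K,K_1,X_2,\varsigma$, in this order, by
\begin{gather*}
4\ex^{-\nu_0dX_1}=1-\nu,\qquad K=10\ex^{X_1},\qquad K_1=K\ex^{X_1}/\nu,\\
16K_1\ex^{-aX_2}=a_0d,\qquad\varsigma=\ex^{-X_2}/8.
\end{gather*}
Then $1<X_1<X_2$. Choose $X_0\ge X_2+1$ with $2\ex^{-(1-a)dX_0}\le a$. None of these numbers depends on $\eps$.

Take any lengths $L_n\in[h_-,h]$ with $L_0=h$ and $|L_n-L_{n-1}|\le1/h$. Let $t_{-1}=-h$ and $t_n=t_{n-1}+L_n$. \emph{Block $n$} is the interval $[t_{n-1},t_n]$, with local time $x=t-t_{n-1}$. For $n\ge1$ define $T$ on block $n$ by linear interpolation of the values
\[
\begin{array}{c|cccc}
x&0&X_0&L_n-X_0&L_n\\\hline
T&L_{n-1}&L_{n-1}-dX_0&L_n-dX_0&L_n
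\end{array}
\]
This delay satisfies Assumption~\ref{as:delay}. The map $t\mapsto t-T(t)$ sends block $n$ onto block $n-1$. In local times it is $\phi_n(x)=x+L_{n-1}-T$. Its slope is $1+d$ on $[0,X_0]$ and $1-d$ on $[L_n-X_0,L_n]$, and
\begin{equation}\label{eq:phi}
\phi_n(x)\ge x+d\min\{x,L_n-x,X_0\}-1/h.
\end{equation}

Let $y_n,\eta_n,w_n,u_n$ be $(-1)^n$ times $q,\eta,w,u$ on block $n$, as functions of $x$. They satisfy \eqref{eq:w} and \eqref{eq:eta}, and
\begin{equation}\label{eq:y}
y_n'=-y_n+y_{n-1}(\phi_n)+\eta_n,\qquad u_n=-\eps(\phi_n'-1)\,y_{n-1}'(\phi_n).
\end{equation}
The values of $y_n,\eta_n,w_n$ at $x=0$ are the negatives of their values at the end of block $n-1$. The \emph{amplitude} of block $n$ is $A_n=y_n(L_n)$.

\subsection{Persistence of the square wave}

For real $x$ define
\[
\zeta_n(x)=\exp\big(-\nu x+(\nu-\nu_0)(x-L_n+X_1)_+\big).
\]
On $[0,L_n]$ we have $\ex^{-\nu x}\le\zeta_n(x)\le\ex^{X_1}\ex^{-\nu x}$. Call block $n$ \emph{regular} if $A_n>0$, the motion is small up to $t_n$, and
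\begin{enumerate}
\item[R1.] $y_n(0)\le0$ and $|y_n|\le(1+\varsigma)A_n$;
\item[R2.] $|y_n'|\le KA_n\zeta_n$;
\item[R3.] $|w_n(L_n)|\le\eps A_n$ and $|\eta_n(L_n)|\le\eps A_n$.
\end{enumerate}
Condition R2 alone implies
\begin{equation}\label{eq:flat}
|y_n'(x)|\le K_1A_n\ex^{-\nu x},\qquad|y_n(x)-A_n|\le K_1A_n\ex^{-\nu x}.
\end{equation}
As initial history take $y_0(x)=A_0\big(1-2(1-x)_+^2\big)$. At time $0$ we then have $\eta=v=w=0$ and $|e_v|=|\ddot q|=4A_0$. So block $0$ is regular whenever $0<A_0<g/400$.

\begin{lemma}\label{lem:reg}
There is $A_*\in(0,g/400)$ such that the following holds for all small $\eps$. If block $n-1$ is regular and $A:=A_{n-1}\le A_*$, then block $n$ is regular, $A_n=(1+o(1))A$, and
\begin{equation}\label{eq:mem}
|w_n(x)|+|\eta_n(x)|\le C\eps A\,\ex^{-(\beta+a_0/2)x}.
\end{equation}
Moreover, the numbers $S_n=\max y_n$ satisfy
\begin{equation}\label{eq:S}
S_n\le(1-\ex^{-L_n}+C\eps)S_{n-1}.
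\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the estimator.} We first work up to the earliest instant of block $n$, if there is one, at which smallness fails. By \eqref{eq:phi}--\eqref{eq:flat},
\begin{equation}\label{eq:u}
|u_n(x)|\le2K_1\eps A\,\ex^{-\nu x}\le U(x):=2K_1\eps A\,\ex^{-(\beta+a_0/2)x}.
\end{equation}
By R3, the solution starts strictly inside the region $|w_n|\le4U$, $|\eta_n|\le6U$. On the part of the boundary where $|w_n|=4U$, \eqref{eq:w} and \eqref{eq:b} give
\[
|w_n|'\le(-4\beta-2.9a_0+C\eps)U<4U'.
\]
Where $|\eta_n|=6U$, \eqref{eq:eta} gives $\eps|\eta_n|'\le(-0.96+C\eps)U<6\eps U'$. So the solution stays in the region, which proves \eqref{eq:mem}. Since $\eps\ex^{4ah}=\ex^{-(1-\beta-9a)h}\to0$, we also have
\begin{equation}\label{eq:etasmall}
|\eta_n(x)|\le o(1)A\,\ex^{-\nu x}.
\end{equation}

\emph{Step 2: the position.} From \eqref{eq:y},
\begin{equation}\label{eq:int}
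y_n(x)=-A\ex^{-x}+\int_0^x\ex^{-(x-r)}\big(y_{n-1}(\phi_n(r))+\eta_n(r)\big)dr.
\end{equation}
By R1 and \eqref{eq:mem},
\begin{equation}\label{eq:sup}
|y_n(x)|\le(1+\varsigma-\varsigma\ex^{-x}+C\eps)A.
\end{equation}
Put $e_n=y_n-y_{n-1}(\phi_n)$, so that $y_n'=\eta_n-e_n$ and $|e_n|\le5A$. It follows that $|e_v|\le CA$, $|\eta|\le C\eps A$ and $|\ddot q|\le CA$. If $A_*$ is a small enough constant, smallness therefore cannot fail, and the estimates hold on the whole block. Inequality \eqref{eq:S} follows from \eqref{eq:int}, \eqref{eq:mem} and $0<A\le S_{n-1}$.

\emph{Step 3: the velocity.} On $[0,X_1]$ we have $|e_n|\le5A\le\frac12KA\zeta_n$. Beyond $X_1$ we use
\[
e_n'+e_n=\eta_n-\phi_n'\,y_{n-1}'(\phi_n).
\]
The slope of $\ln\zeta_n$ lies in $[-1,-\nu_0]$, and $\zeta_{n-1}\le\ex^{1/h}\zeta_n$. By \eqref{eq:phi},
\[
\zeta_{n-1}(\phi_n(x))\le(1+o(1))\,\ex^{-\nu_0d\min\{x,L_n-x,X_0\}}\zeta_n(x).
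\]
On $[X_1,L_n-X_1]$ we have $\phi_n'\le2$ and $\zeta_n'+\zeta_n=(1-\nu)\zeta_n$, and the exponential factor is at most $(1-\nu)/4$. On $[L_n-X_1,L_n]$ we have $\phi_n'=1-d\le(1-d/2)^2$ and $\zeta_n'+\zeta_n\ge(1-d/2)\zeta_n$. In both cases, R2 and \eqref{eq:etasmall} give
\[
|e_n'+e_n|\le(1-d/2+o(1))KA(\zeta_n'+\zeta_n).
\]
Multiply by $\ex^x$ and integrate from $X_1$. This shows that on the whole block
\[
|e_n|\le(1-d/2+o(1))KA\zeta_n.
\]
By \eqref{eq:etasmall}, the same bound holds for $|y_n'|$. In particular $A_n-A=e_n(L_n)=o(1)A$, because $L_n\ge h_-\to\infty$. Now R2 follows, and R3 follows from \eqref{eq:mem}.

\emph{Step 4: condition R1.} We have $y_n(0)=-A<0$. For $x\ge\nu^{-1}\ln(K_1/\varsigma)$, the bound $|y_n|\le(1+\varsigma)A_n$ follows from \eqref{eq:flat}. For smaller $x$, the term $\varsigma\ex^{-x}$ in \eqref{eq:sup} is bounded below by a positive constant, and the bound follows from $A_n=(1+o(1))A$.
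\end{proof}

\subsection{Growth of the amplitude}

Let $W(x)=10\ex^{-(1-a)(x-X_0)}$. For a regular block of length $h$ put
\[
J_n=\min_{0\le x\le h}\big(y_n(x)+A_nW(x)\big).
\]
The function being minimized is at least $8A_n$ on $[0,X_0]$ by R1. It is at least $A_n/2$ on $[X_0,h]$ by \eqref{eq:flat}, and it equals $(1+o(1))A_n$ at $h$. Hence $A_n/2\le J_n\le2A_n$. Define
\[
\Lambda=\tfrac1{40}a_0d\,\eps\,\ex^{-(\nu-a)h}=\tfrac1{40}a_0d\,\ex^{-(1-2a)h}.
\]

\begin{lemma}\label{lem:grow}
The constant $A_*$ can be decreased so that the following holds for all small $\eps$. If $n\ge2$, blocks $0,\dots,n-1$ are regular with amplitudes at most $A_*$, and $L_{n-1}=L_n=h$, then $J_n\ge(1+\Lambda/4)J_{n-1}$.
\end{lemma}

\begin{proof}
Write $A=A_{n-1}$. Block $n$ is regular by Lemma~\ref{lem:reg}.

\emph{Step 1: the front displaces the estimate.} Let $B(x)=\exp\int_0^x\bar b$, the integral being taken along block $n$. By \eqref{eq:b}, $B$ is increasing and $B(x)\le\ex^{(\nu-a)x}$. The function $f=(1+\varsigma)A-y_{n-1}(\phi_n)$ is nonnegative and has $f(0)\ge A$, by R1. By \eqref{eq:flat},
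\[
B(X_2)f(X_2)\le(\varsigma\ex^{X_2}+K_1\ex^{-aX_2})A\le A/4.
\]
On $[0,X_2]$ we have $u_n=\eps\frac d{1+d}f'$. Integration by parts gives
\[
-\int_0^{X_2}Bu_n=\frac{\eps d}{1+d}\Big(f(0)-B(X_2)f(X_2)+\int_0^{X_2}B'f\Big)\ge\frac38d\eps A.
\]
By \eqref{eq:u} and the choice of $X_2$,
\[
\int_{X_2}^hB|u_n|\le\frac{2K_1}a\ex^{-aX_2}\eps A\le\frac18d\eps A.
\]

It remains to bound the other contributions to $w_n$. By \eqref{eq:flat}, $|1-c|=|e_v|/g\le CA\ex^{-\nu x}$. With \eqref{eq:mem} and \eqref{eq:etasmall}, the last term of \eqref{eq:w} is at most $(CA+o(1))\eps A\ex^{-\nu x}$ in absolute value. Its integral against $B$ is thus at most $(CA_*+o(1))\eps A$. Also $w_n(0)=o(1)\eps A$, by \eqref{eq:mem} for block $n-1$. For small $A_*$ and $\eps$, integration of \eqref{eq:w} therefore yields
\[
w_n(x)\ge\tfrac15a_0d\,\eps A\,\ex^{-(\nu-a)x},\qquad X_2\le x\le h.
\]

On the same interval, $|u_n|\le\frac18a_0d\,\eps A\ex^{-(\nu-a)x}$ by \eqref{eq:u}. Hence $cw_n+u_n\ge2\Lambda A$ there. The coefficient $1-\eps a_0c$ in \eqref{eq:eta} lies in $[1/2,1]$. For $X_2+1\le x\le h$ we obtain
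\begin{equation}\label{eq:push}
\eta_n(x)\ge2\Lambda A(1-\ex^{-1/\eps})-C\eps A\,\ex^{-1/(2\eps)}\ge\Lambda A,
\end{equation}
because $\Lambda$ is a constant multiple of a fixed power of $\eps$.

\emph{Step 2: the displacement outweighs the averaging.} Let $F=y_n+A_nW$. On $[0,X_0]$ we have $F\ge8A_n\ge J_{n-1}+\Lambda A/2$. On $[X_0,h]$, by \eqref{eq:y} and \eqref{eq:push},
\[
F'+F=y_{n-1}(\phi_n)+\eta_n+aA_nW\ge J_{n-1}+\Lambda A+aA_nW-AW(\phi_n).
\]
For $X_0\le x\le h-X_0$ we have $\phi_n(x)=x+dX_0$, so $AW(\phi_n)\le\frac a2AW\le aA_nW$. For $x\ge h-X_0$ we have $W(\phi_n)\le C\ex^{-(1-a)h}=o(\Lambda)$. Thus $F'+F\ge J_{n-1}+\Lambda A/2$ on $[X_0,h]$. By comparison, $F\ge J_{n-1}+\Lambda A/2$ on the whole block. Since $A\ge J_{n-1}/2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:inst}]
Take any $A_0\in(0,A_*/8)$. If $L_n=h$ for all $n$, the delay is $h$-periodic with values in $[h-dX_0,h]$. By Lemmas~\ref{lem:reg} and~\ref{lem:grow}, $J_n$ grows geometrically as long as the amplitudes do not exceed $A_*$. So there is a first $n$ with $A_n\ge A_*/8$. Since $|q_m(t_n)-q_s(t_n)|=2A_n$, Claim 1 follows.

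For Claim 2, recall that $A_n\le S_n\le2A_n$ on regular blocks. Choose the lengths recursively by repeating four stages.
\begin{enumerate}
\item[(i)] Keep $L_n=h$ until $A_n\ge A_*/8$ for the first time. This takes finitely many blocks, as above, and at the end $S_n\le A_*/3$.
\item[(ii)] Lower $L_n$ to $h_-$ in at most $h^2$ blocks. By \eqref{eq:S}, $S_n$ grows by a factor of at most $(1+C\eps)^{h^2}=1+o(1)$, so it stays below $A_*/2$.
\item[(iii)] Keep $L_n=h_-$ until $S_n\le A_*/32$. This takes finitely many blocks, because the factor in \eqref{eq:S} is now $1-\sqrt\eps+C\eps<1$.
\item[(iv)] Raise $L_n$ to $h$ in at most $h^2$ blocks. As in (ii), $S_n$ stays below $A_*/16$.
\end{enumerate}
The amplitude never exceeds $A_*$, so by induction every block is regular. In particular $|\ddot q|<g/2$, and hence $|Y_{io}|\ge g/2$, at all times. The lengths define a single function $T(t)$ satisfying Assumption~\ref{as:delay}. At the end of every stage (i) we have $|q_m-q_s|\ge A_*/4$.
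\end{proof}

\begin{remark}
The delays can be made smooth. Round each corner within a distance $\eps$, keeping $T(t_n)=L_n$, $T\le h$ and $|\dot T|\le d$. This changes $\phi_n$ by $O(\eps)$. The exact slopes were used only in the integration in Step 3 of Lemma~\ref{lem:reg} and in the integration by parts in Lemma~\ref{lem:grow}. In both places the rounding adds a relative error $O(\eps)$, which the estimates absorb.
\end{remark}

\begin{remark}
The instability is caused by adaptation. If the estimates for \eqref{eq:carts} are frozen at their true values, then $x_i=q_i+\eps\dot q_i$ solves \eqref{eq:avg} with $f=0$. By Lemma~\ref{lem:avg}, the carts then synchronize for every delay bound.
\end{remark}

\section{Delay Margin and Comparison with the LMI Criterion}\label{sec:margin}

We return to a general $\lambda>0$.

\begin{theorem}\label{th:margin}
Fix $d\in(0,1)$ and the gains of \eqref{eq:ctrl}, with $\beta=\gamma\delta\kappa<\lambda$. As $\rho\to0$, the delay margin under Assumptions~\ref{as:delay} and~\ref{as:init} satisfies
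\[
\frac{1-o(1)}{\lambda-\min\{\beta,\lambda/2\}}\,\ln\frac k{\lambda\rho}\ \le\ h^*\ \le\ \frac{1+o(1)}{\lambda-\beta}\,\ln\frac k{\lambda\rho}.
\]
In particular, \eqref{eq:main} holds for $0\le\beta\le\lambda/2$.
\end{theorem}

\begin{proof}
Rescale time so that $\lambda=1$, and let $\beta_0=\min\{\beta,1/2\}$. Define $h$ by
\[
(1-\beta_0)h=\ln(1/\eps)-2\ln\ln(1/\eps).
\]
For small $\eps$, this $h$ satisfies \eqref{eq:sg} if $\beta=0$, and \eqref{eq:learn} if $\beta>0$. This gives the lower bound. The class of admissible delays grows with $h$, so Claim 2 of Theorem~\ref{th:inst} gives $h^*\le\ln(1/\eps)/(1-\beta-5a)$ for small $\eps$. Since $a>0$ is arbitrarily small, the upper bound follows.
\end{proof}

\begin{remark}
The motions do not change if $M_i,C_i,G_i,\theta_i,\hat\theta_i,z_i,k,\gamma$ are multiplied by a common positive factor and $\delta,\alpha$ are divided by it. Theorem~\ref{th:margin} therefore also describes the limit $k\to\infty$ with $\rho$, $\gamma/k$, $k\delta$, $k\alpha$ and the other constants fixed. Along this scaling, and for $\beta\le\lambda/2$, the damping needed for a large delay bound $h$ is $k=\lambda\rho\,\ex^{(\lambda-\beta+o(1))h}$.
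\end{remark}

Consider now the LMI of \cite[Theorem 4]{Li}, with delay bound $h$ and gain $\lambda$ on both sides. By Schur complements, its positive definite unknowns $R_m,R_s$ must satisfy
\[
h(R_m+R_s^{-1})<I/\lambda,\qquad h(R_s+R_m^{-1})<I/\lambda.
\]
Adding these and using $R_i+R_i^{-1}\ge2I$ gives $h<1/(2\lambda)$. The ratio of the true margin to the certified one is therefore unbounded. For $\beta<\lambda$ the true margin nevertheless grows only logarithmically.

The improvement is already visible at ordinary values. The simulations in \cite{Li} use $\lambda=0.5$ and $k=100$, and their arms satisfy P1 with $\rho=2$. For $d=0.5$, condition \eqref{eq:sg} holds with the normalized delay $\lambda h=1.7$, since its left side is below $0.94$. It thus admits delays of $3.4$~s, whereas the LMI requires $h<1$~s. For $d=0$, condition \eqref{eq:sg} holds for every $h$. By contrast, the leading term of \eqref{eq:main} is the same for all $d\in(0,1)$.

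\section{Conclusion}\label{sec:concl}

For the composite adaptive controller of \cite{Li}, in free motion and with a consistently initialized estimator, the worst-case delay margin has been determined to leading order when $0\le\beta\le\lambda/2$. The lower bound holds for nonlinear robots with any number of joints. The upper bound is attained by two carts with persistently exciting regressors. The upper bound is asymptotic, with large constants, and it concerns this controller only. For $\lambda/2<\beta<\lambda$ we have shown that the margin is logarithmic, but our two constants differ. For $\beta\ge\lambda$ we have proved only a lower bound.

\end{document}
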